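# An Elementary Analysis of Orthogonalized Regression for Semiparametric Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Kim and Oh (2025) obtained $\tilde{\mathcal O}(\sqrt{dT\log K})$ regret for finite-armed semiparametric bandits from a sharp error bound for orthogonalized regression. We give a short, self-contained proof of that bound, for the same estimator and every sample size, with no matrix concentration. We write the error as a linear term plus one inner product. To bound the inner product, we normalize each half of the sample by the Gram matrix of the other half. Only a trace then has to be controlled, and the Sherman–Morrison formula does this. The resulting bound is slightly stronger than the original, and it yields the regret, PAC and best-arm identification guarantees of the unmodified algorithm.

## 1. Introduction

In a linear bandit with $K$ arms in $\mathbb R^d$, phased elimination with a G-optimal design has regret $\tilde{\mathcal O}(\sqrt{dT\log K})$ (Lattimore and Szepesvári, 2020). The analysis is short because, once the actions are fixed, the least-squares error is a weighted sum of independent noise variables.

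The semiparametric model adds to each reward a shift $\nu_t$, which an adversary may choose after seeing the past:
$$r_t=x_{a_t}^\top\theta^\star+\nu_t+\eta_t .$$
Here one cannot fix the actions, since their randomness is what cancels the shift. The same randomness drives the Gram matrix that the estimator inverts.

Kim, Kim and Oh (2025), henceforth KKO, overcame this dependence and recovered the linear-bandit rate. Their error analysis imports five concentration results: a sub-Gaussian tail bound, a scalar martingale inequality, a vector martingale inequality, and two spectral bounds for sample covariances from Wang (2023). This suggests a question.

- *Can the sharp error bound be proved without controlling the spectrum of the Gram matrix?*

We show that it can.

### 1.1 Our Contributions

1. **An elementary proof of the error bound.** Theorem 2 uses one Bernstein inequality and one moment bound for a trace. Both are proved here in a few lines. Shift and noise are treated together, and no operator-norm deviation is estimated.
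2. **A slightly stronger statement.** The logarithm of the dimension disappears and a smaller regularizer is allowed. The bound also holds for many directions at once without increasing the regularizer.
3. **The bandit guarantees.** Theorem 4 derives both regret bounds and the PAC and best-arm identification (BAI) properties of KKO's algorithm from one summation.

### 1.2 Related Work

**Semiparametric Bandits.** The model was developed by Greenewald et al. (2017), Krishnamurthy et al. (2018) and Kim and Paik (2019). The estimator is that of Krishnamurthy et al. The closest work is KKO, from which we take the design, the algorithm, and the idea of expanding around the population Gram matrix. Our proof departs from theirs in how the remainder of that expansion is handled. Kim (2026) quotes their error bound and builds a nearly instance-optimal BAI algorithm on it.

**Regression with Random Design.** Matrix concentration is the usual tool in this area (Hsu et al., 2014). Maran and Szepesvári (2026) give a similar two-term bound for misspecified least squares with i.i.d. data, above a minimum sample size. Mourtada and Rosasco (2022) avoid matrix concentration by exchangeability and the Sherman–Morrison formula, and obtain bounds in expectation for well-specified models. Our Lemma 6 is a high-moment relative of their Lemma 2.

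**Sources of the Techniques.** Lemma 5 and its proof follow Pinelis (1994). Lemma 6 is a Lindeberg replacement argument. Traces of inverses are tracked through rank-one updates by Batson et al. (2012) and Srivastava and Vershynin (2013), and Cheng and Montanari (2022) interpolate between sample and population resolvents one observation at a time. The two halves in Lemma 7 recall cross-fitting (Chernozhukov et al., 2018), although here only the proof splits the data.

### 1.3 Notations

We write $[n]=\{1,\dots,n\}$, use $\|\cdot\|$ for the Euclidean norm, and set $\|x\|_B^2=x^\top Bx$. For singular $\Sigma\succeq0$ with pseudoinverse $\Sigma^+$, the quantity $\|x\|^2_{\Sigma^{-1}}$ equals $x^\top\Sigma^+x$ on the range of $\Sigma$ and $+\infty$ elsewhere. The symbol $\lesssim$ hides absolute constants only.

## 2. Preliminaries

### 2.1 Problem Setup

There are $K\ge2$ arms with features $x_1,\dots,x_K\in\mathbb R^d$, and rewards follow the model above. Let $\mathcal H_t$ be the history through round $t$.

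**Assumption 1.** We have $\|\theta^\star\|\le1$, $\|x_i\|\le1$ and $|\nu_t|\le1$. The shift $\nu_t$ is $\mathcal H_{t-1}$-measurable. Given $\mathcal H_{t-1}$ and $a_t$, the noise $\eta_t$ is centered and sub-Gaussian with variance proxy $1$.

Let $a^\star$ be the unique best arm. The gap of arm $i$ is $(x_{a^\star}-x_i)^\top\theta^\star$, and $\Delta_\star$ is the smallest positive gap. The regret $\mathrm{Reg}(T)$ is the sum of the gaps of $a_1,\dots,a_T$. We take confidence levels $\delta\in(0,1/e]$.

### 2.2 Orthogonalized Regression

A *fixed policy* $p$ draws each $a_s$ from the distribution $p$, independently of $\mathcal H_{s-1}$. Put
$$\bar x=\sum_ip_ix_i,\qquad X_s=x_{a_s}-\bar x,\qquad \Sigma=\mathbb E X_sX_s^\top .$$
The vectors $X_s$ are i.i.d. and centered, with $\|X_s\|\le2$ and $\Sigma\preceq I$. We write $X$ for an independent copy. For a regularizer $\beta$, define
$$A=\beta I+t\Sigma,\qquad \hat A=\beta I+\sum_{s=1}^tX_sX_s^\top,\qquad \hat\theta_t=\hat A^{-1}\sum_{s=1}^tX_sr_s .$$

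## 3. Experimental Design

The theorem of Kiefer and Wolfowitz (1960) states that any finite family $\{b_i\}\subset\mathbb R^d$ has a distribution $\tilde p$ for which $W=\sum_i\tilde p_ib_ib_i^\top$ satisfies $\max_i\|b_i\|^2_{W^{-1}}\le d$. KKO's design, DEO, takes such a $\tilde p$ for $b_i=x_i-x_1$, $i\ge2$, and sets $p=(\frac12,\frac{\tilde p_2}2,\dots,\frac{\tilde p_K}2)$.

**Theorem 1 (Design guarantee, KKO).** *Under DEO, every arm satisfies $\|x_i-x_1\|_{\Sigma^{-1}}\le2\sqrt d$ and $\|x_i-\bar x\|_{\Sigma^{-1}}\le4\sqrt d$.*

**Discussion of Theorem 1.** KKO prove this through a pairwise expansion of the covariance. Appendix A replaces the expansion with one use of Cauchy–Schwarz.

## 4. Analysis of Estimation Error

### 4.1 The Sharp Error Bound

**Theorem 2 (Estimation error).** *Collect $t\ge1$ samples with a fixed policy $p$, and let $\beta\ge\log(1/\delta)$. Let $\mathcal Z$ be a fixed set of at most $N$ vectors with $\|z\|^2_{\Sigma^{-1}}\le L$. Suppose $\max_i\|x_i-\bar x\|^2_{\Sigma^{-1}}\le M$, and put $d_p=\operatorname{rank}\Sigma$. With probability at least $1-\delta$,*
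$$\max_{z\in\mathcal Z}|z^\top(\hat\theta_t-\theta^\star)|\lesssim\sqrt{\frac{L\,(\beta+\log(N/\delta))}{t}}+\frac{\sqrt{LMd_p}\,\log(N/\delta)}{t}.$$
*Conversely, suppose $\|z\|^2_{\Sigma^{-1}}=L\in(0,\infty)$ and $t\ge\|\Sigma^+z\|^2/(4L)$. For every estimator of $z^\top\theta^\star$ there is an instance on which its error is at least $\frac12\sqrt{L/t}$ with probability at least $\frac14$.*

**Discussion of Theorem 2.** We have $d_p=\mathbb E\|X\|^2_{\Sigma^{-1}}\le M$. Taking $N=1$ and $\beta=\log(t/\delta)$ therefore gives
$$|z^\top(\hat\theta_t-\theta^\star)|\lesssim\sqrt{\frac{L\log(t/\delta)}t}+\frac{\sqrt L\,M\log(d/\delta)}t, \tag{1}$$
which is KKO's estimation error bound (their Theorem 4). The choice $\beta=\log(1/\delta)$ also removes the $\log t$. We allow general $N$ because the algorithm needs $K$ directions at once, with a regularizer that may be smaller than $\log K$. The proof is in Appendix B.

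### 4.2 Pure Exploration

Define
$$m(\varepsilon,\delta)=\frac d{\varepsilon^2}\log\frac{dK}{\varepsilon\delta}+\frac{d^{3/2}}\varepsilon\log\frac{dK}\delta .$$

**Corollary 3 (PAC bound).** *Let $C_2$ be a sufficiently large absolute integer constant, and let $\varepsilon\in(0,1]$. Run DEO on at most $K$ arms for $t\ge C_2m(\varepsilon,\delta)$ rounds, with $\beta=\log(t/\delta)$. With probability at least $1-\delta$,*
$$|(x_i-x_j)^\top(\hat\theta_t-\theta^\star)|\le\varepsilon\quad\text{for all }i,j.$$
*In particular, an arm maximizing $x_i^\top\hat\theta_t$ has gap at most $\varepsilon$.*

The proof is in Appendix C.

## 5. Regret, PAC and BAI Guarantees

### 5.1 The Algorithm

KKO's algorithm, SBE, starts with all arms active. In phase $\ell=1,2,\dots$ it sets $\varepsilon_\ell=2^{-\ell}$ and $\delta_\ell=\delta/(\ell(\ell+1))$, and proceeds as follows.

1. If only one arm is active, declare it the best and play it from then on.
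2. Otherwise, run DEO on the active arms for $n_\ell=4C_2\lceil m(\varepsilon_\ell,\delta_\ell)\rceil$ rounds.
3. Compute the estimator from these rounds with $\beta=\log(n_\ell/\delta_\ell)$. Remove each arm whose estimated reward is more than $\varepsilon_\ell$ below that of some active arm.

### 5.2 Guarantees

**Theorem 4 (Guarantees for SBE).** *Put $\Lambda(\varepsilon)=\log\frac{dK}{\delta\varepsilon}$. With probability at least $1-\delta$, all of the following hold.*

***(Regret)*** *For every $T\ge d$,*
$$\mathrm{Reg}(T)\lesssim\sqrt{dT\log\frac{KT}\delta}+d^{3/2}\log\frac{dKT}\delta\,\log\frac Td .$$

***(Gap-dependent regret)*** *For every $T$,*
$$\mathrm{Reg}(T)\lesssim\Big(\frac d{\Delta_\star}+d^{3/2}\log\frac4{\Delta_\star}\Big)\Lambda(\Delta_\star/4).$$

***(PAC)*** *For each $\varepsilon\in(0,2]$, all active arms have gap below $\varepsilon$ after $\tau(\varepsilon)$ rounds, where*
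$$\tau(\varepsilon)\lesssim\Big(\frac d{\varepsilon^2}+\frac{d^{3/2}}\varepsilon\Big)\Lambda(\varepsilon/4).$$

***(BAI)*** *The algorithm declares $a^\star$ after at most $\tau(\Delta_\star)$ rounds.*

**Discussion of Theorem 4.** This recovers KKO's Theorems 6–8, with slightly smaller logarithmic factors in the regret. Their $\tilde{\mathcal O}$ statements omit the $d^{3/2}$ terms as lower order. We display these terms, which come from the phase lengths. The proof is in Appendix D. There we also show that a change of estimator removes them.

## 6. High-level Proof Sketch

The error has the form $\hat\theta_t-\theta^\star=\hat A^{-1}S$, where $S$ is a martingale sum minus $\beta\theta^\star$. Put $u=A^{-1}z$ and $D=(\hat A-A)u$. Then $z=\hat Au-D$, so
$$|z^\top\hat A^{-1}S|\le|u^\top S|+\|D\|_{\hat A^{-1}}\|S\|_{\hat A^{-1}}. \tag{2}$$
The vector $u$ is deterministic, so Bernstein's inequality handles the first term. Since $D$ is also a martingale sum, one task remains: to bound such a sum in the random norm $\|\cdot\|_{\hat A^{-1}}$.

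Deleting observations from $\hat A$ can only increase this norm. We therefore cut the sum in two, and measure each half after deleting that half's own observations from $\hat A$. Conditionally on the other half's actions, the norm is fixed and Bernstein's inequality applies again. The variance it requires is a single trace, which we bound by replacing the matrices $X_sX_s^\top$ with $\Sigma/10$ one at a time.

## 7. Conclusion

The sharp rate for orthogonalized regression does not require a proof that the sample covariance is accurate in every direction. Monotonicity of the matrix inverse reduces the problem to a few traces. The argument does use that future actions are independent of the past, so it applies within phases and does not cover policies that change every round.

# Appendix

## A. Proof of Theorem 1

Fix $w\in\mathbb R^d$ and let $Y=w^\top(x_a-x_1)$ with $a\sim p$. Since $Y=0$ with probability at least $\frac12$, Cauchy–Schwarz gives $(\mathbb EY)^2\le\frac12\mathbb EY^2$. Hence
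$$w^\top\Sigma w=\operatorname{Var}Y\ge\tfrac12\mathbb EY^2=\tfrac14w^\top Ww .$$
Thus $\Sigma\succeq W/4$, which proves the first bound. The second follows from the triangle inequality, because $\bar x-x_1$ is a convex combination of the vectors $x_j-x_1$. ∎

## B. Proof of Theorem 2

Write $r_s=X_s^\top\theta^\star+\xi_s$, where $\xi_s=\bar x^\top\theta^\star+\nu_s+\eta_s$.

### B.1 Three Lemmas

Let $\gamma\ge1$, and let $(\zeta_s)$ be either $(\xi_s)$ or the constant sequence $1$. In both cases, the mean of $\zeta_s$ given $(\mathcal H_{s-1},a_s)$ lies in $[-2,2]$ and does not depend on $a_s$. Hence $g(X_s)\zeta_s$ is a martingale difference whenever $\mathbb Eg(X)=0$. Sub-Gaussianity also gives $\mathbb E[\zeta_s^2e^{|\zeta_s|}\mid\mathcal H_{s-1},a_s]\le C_0$ for an absolute constant $C_0$.

**Lemma 5 (Bernstein's inequality in a fixed norm).** *Let $g$ be scalar- or vector-valued, with $\mathbb Eg(X)=0$, $t\,\mathbb E\|g(X)\|^2\le v^2$ and $\|g(X)\|\le b$. For any interval $J\subseteq[t]$, with probability at least $1-\frac1{10}e^{-\gamma}$,*
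$$\Big\|\sum_{s\in J}g(X_s)\zeta_s\Big\|\lesssim v\sqrt\gamma+b\gamma .$$

*Proof.* The function $F(w)=\cosh\|w\|$ is smooth. Its Hessian has eigenvalue $\cosh\|w\|$ along $w$ and $\sinh\|w\|/\|w\|$ orthogonally to $w$, so it is at most $F(w)I$. Since $F(w+y)\le F(w)e^{\|y\|}$, Taylor's formula gives
$$F(w+y)\le F(w)\big(1+\tfrac12\|y\|^2e^{\|y\|}\big)+\nabla F(w)^\top y .$$
Apply this successively to the martingale differences $y_s=g(X_s)\zeta_s/(v/\sqrt\gamma+b)$. They satisfy $\|y_s\|\le|\zeta_s|$, and therefore $\mathbb E[\|y_s\|^2e^{\|y_s\|}\mid\mathcal H_{s-1}]\le C_0\gamma/t$. It follows that $\mathbb EF(\sum_{s\in J}y_s)\le e^{C_0\gamma/2}$. By Markov's inequality, $\|\sum_{s\in J}y_s\|$ exceeds $(C_0/2+4)\gamma$ with probability at most $2e^{-4\gamma}\le\frac1{10}e^{-\gamma}$. ∎

**Lemma 6 (Replacement).** *Let $\beta\ge1$, fix $Q\succeq0$, and put $f(B)=\operatorname{tr}(QB^{-1})$. For every $n\ge0$,*
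$$\mathbb E\Big[f\Big(\beta I+\sum_{s=1}^nX_sX_s^\top\Big)^{\beta}\Big]\le f\Big(\beta I+\frac n{10}\Sigma\Big)^{\beta}.$$

*Proof.* Assume $Q\ne0$. By independence we may replace one summand at a time. It is thus enough to prove $\mathbb E[f(B+XX^\top)^\beta]\le f(B+\Sigma/10)^\beta$ for fixed $B\succeq\beta I$. Put
$$h=X^\top B^{-1}X,\qquad Y=X^\top B^{-1}QB^{-1}X/f(B).$$
The positive semidefinite matrix $B^{-1/2}QB^{-1/2}$ has trace $f(B)$, so $0\le Y\le h\le4/\beta\le4$. The Sherman–Morrison formula and the inequality $e^{-y}\le1-y/2$ on $[0,1]$ give
$$\Big(\frac{f(B+XX^\top)}{f(B)}\Big)^\beta=\Big(1-\frac Y{1+h}\Big)^\beta\le e^{-\beta Y/5}\le1-\frac{\beta Y}{10}.$$
On the other hand, $(B+H)^{-1}\succeq B^{-1}-B^{-1}HB^{-1}$ for $H\succeq0$. With Bernoulli's inequality, this gives
$$\Big(\frac{f(B+\Sigma/10)}{f(B)}\Big)^\beta\ge\Big(1-\frac{\mathbb EY}{10}\Big)^\beta\ge1-\frac{\beta\,\mathbb EY}{10}.$$
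Take expectations in the first of these two bounds and compare. ∎

**Lemma 7 (Bernstein's inequality in the empirical norm).** *Let $g$ be $\mathbb R^d$-valued, with $\mathbb Eg(X)=0$, $t\,\mathbb E\|g(X)\|_{A^{-1}}^2\le v^2$ and $\|g(X)\|\le v$. With probability at least $1-\frac4{10}e^{-\gamma}$,*
$$\Big\|\sum_{s=1}^tg(X_s)\zeta_s\Big\|_{\hat A^{-1}}\lesssim v\Big(\sqrt\gamma+\frac\gamma{\sqrt\beta}\Big).$$

*Proof.* It suffices to prove the bound $v\sqrt\gamma$ when $\beta\ge\gamma$. Indeed, if $\beta<\gamma$, raising the regularizer to $\gamma$ preserves the hypotheses and reduces the left side by a factor of at most $\sqrt{\gamma/\beta}$.

Cut $[t]$ into two intervals after round $k=\lfloor t/2\rfloor$. Let $J$ be either interval, and put
$$B=\beta I+\sum_{s\notin J}X_sX_s^\top,\qquad Q=t\,\mathbb E\,g(X)g(X)^\top .$$
The sum in $B$ has $n\ge(t-1)/2$ terms, and $\Sigma\preceq\beta I$, so $A\preceq20(\beta I+\frac n{10}\Sigma)$. Lemma 6 and Markov's inequality give
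$$\operatorname{tr}(QB^{-1})\le10e\cdot20\operatorname{tr}(QA^{-1})\le200e\,v^2, \tag{3}$$
except with probability $(10e)^{-\beta}\le\frac1{10}e^{-\gamma}$.

We may treat $B$ as fixed when applying Lemma 5 on $J$. If $J$ is the later interval, then $B$ is $\mathcal H_k$-measurable and we condition on $\mathcal H_k$. If $J$ is the earlier interval, then $B$ depends only on the later actions. These are independent of $\mathcal H_k$, so conditioning on them leaves the law of the first $k$ rounds unchanged.

Apply Lemma 5 to $B^{-1/2}g$. This function is bounded by $v/\sqrt\beta\le v/\sqrt\gamma$, and $t$ times its second moment is $\operatorname{tr}(QB^{-1})$. Since $\hat A\succeq B$, on the event (3) we obtain
$$\Big\|\sum_{s\in J}g(X_s)\zeta_s\Big\|_{\hat A^{-1}}\le\Big\|\sum_{s\in J}g(X_s)\zeta_s\Big\|_{B^{-1}}\lesssim v\sqrt\gamma,$$
except with probability $\frac1{10}e^{-\gamma}$. Add the bounds for the two intervals. ∎

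### B.2 Main Proof

**Step 1: Error Decomposition.** We may assume $d_p\ge1$, since otherwise $\mathcal Z\subseteq\{0\}$. By the definition of the estimator,
$$\hat\theta_t-\theta^\star=\hat A^{-1}S,\qquad S=\sum_{s=1}^tX_s\xi_s-\beta\theta^\star .$$
Fix $z\in\mathcal Z$. Put $u=A^{-1}z$ and $D=\hat Au-z=\sum_s(X_sX_s^\top-\Sigma)u$. Then $z^\top\hat A^{-1}S=u^\top S-D^\top\hat A^{-1}S$, and Cauchy–Schwarz gives (2).

Let $\sigma^2=z^\top A^{-1}z=u^\top Au$ and $\rho=\max_i\|x_i-\bar x\|^2_{A^{-1}}$. From $A=\beta I+t\Sigma$ we get
$$\beta\|u\|^2+t\,\mathbb E(u^\top X)^2=\sigma^2\le\frac Lt,\qquad\rho\le\min\Big(\frac Mt,\frac4\beta\Big),\qquad|u^\top X|\le\sigma\sqrt\rho . \tag{4}$$

**Step 2: Bounding the Three Sums.** Put $\gamma=\log(N/\delta)$ and $\gamma_0=\log(1/\delta)$, so that $\gamma_0\le\min(\beta,\gamma)$.

For $u^\top S$, use Lemma 5 with $g(X)=u^\top X$, $\zeta_s=\xi_s$, $v=\sigma$ and $b=\sigma\sqrt\rho$. Since $\beta|u^\top\theta^\star|\le\sigma\sqrt\beta$,
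$$|u^\top S|\lesssim\sigma\big(\sqrt\gamma+\gamma\sqrt\rho+\sqrt\beta\big).$$

For $S$, use Lemma 7 at level $\gamma_0$ with $g(X)=X$, $\zeta_s=\xi_s$ and $v=2\sqrt{d_p}$. This is allowed because $\operatorname{tr}(t\Sigma A^{-1})\le d_p$. Since $\|\beta\theta^\star\|_{\hat A^{-1}}\le\sqrt\beta$,
$$\|S\|_{\hat A^{-1}}\lesssim\sqrt{d_p\gamma_0}+\sqrt\beta .$$

For $D$, use Lemma 7 with $\zeta_s=1$ and $g(X)=(XX^\top-\Sigma)u$, the centered version of $(u^\top X)X$. By (4), $\|g(X)\|\le4\sigma\sqrt\rho$ and $t\,\mathbb E\|g(X)\|^2_{A^{-1}}\le\rho\,t\,\mathbb E(u^\top X)^2\le\rho\sigma^2$. Hence
$$\|D\|_{\hat A^{-1}}\lesssim\sigma\sqrt\rho\,\big(\sqrt\gamma+\gamma/\sqrt\beta\big).$$

**Step 3: Final Upper Bound.** The bound on $\|S\|_{\hat A^{-1}}$ does not involve $z$. The total failure probability over $\mathcal Z$ is therefore at most $\frac5{10}Ne^{-\gamma}+\frac4{10}e^{-\gamma_0}<\delta$. Insert the three bounds in (2), and use $\gamma_0\le\min(\beta,\gamma)$ and $\rho\beta\le4$:
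$$|z^\top(\hat\theta_t-\theta^\star)|\lesssim\sigma\big(\sqrt{\beta+\gamma}+\gamma\sqrt{\rho d_p}\big). \tag{5}$$
With $\sigma^2\le L/t$ and $\rho\le M/t$, this is the claimed bound.

**Step 4: Optimality.** We use a two-point argument with KKO's choice of shift. Take standard Gaussian noise, $\theta_\pm=\pm\Sigma^+z/(2\sqrt{Lt})$ and $\nu_s=-\bar x^\top\theta_\pm$. Both instances satisfy Assumption 1, and their rewards are $X_s^\top\theta_\pm+\eta_s$.

The Kullback–Leibler divergence between the two laws of the data is $\frac t2\|\theta_+-\theta_-\|_\Sigma^2=\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. Under one of them, any estimate thus fails to have the sign of $z^\top\theta_\pm=\pm\frac12\sqrt{L/t}$ with probability at least $\frac14$. ∎

**Remark.** For $1/e<\delta<1$ and $t\ge3$, inequality (1) follows from Theorem 2 at confidence $1/e$ with $\beta=\log(t/\delta)\ge1$. Use $\log(d/\delta)\ge\log2$ if $d\ge2$, and use $\rho\le4$ in (5) if $d=1$.

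## C. Proof of Corollary 3

Apply Theorem 2 to the vectors $x_i-x_1$, with $N=K$ and, by Theorem 1, $L=4d$ and $M=16d$. The triangle inequality gives
$$\max_{i,j}|(x_i-x_j)^\top(\hat\theta_t-\theta^\star)|\lesssim\sqrt{\frac{d\log(Kt/\delta)}t}+\frac{d^{3/2}\log(K/\delta)}t .$$
The right side decreases in $t$. At $t=C_2m(\varepsilon,\delta)$ we have $\log(Kt/\delta)\lesssim\log C_2+\log\frac{dK}{\varepsilon\delta}$. The error is therefore $\lesssim\varepsilon\sqrt{(1+\log C_2)/C_2}$, and so is at most $\varepsilon$ for large $C_2$. ∎

## D. Proof of Theorem 4

This is the standard elimination argument. Apply Corollary 3 in each phase, conditionally on the earlier phases. Since $\sum_\ell\delta_\ell=\delta$, with probability at least $1-\delta$ every phase $\ell$ estimates all reward differences between active arms to within $\varepsilon_\ell$.

On this event $a^\star$ is never removed, and any arm that survives phase $\ell$ has gap at most $2\varepsilon_\ell$. All gaps are at most $2=4\varepsilon_1$, so for every $\ell$ the arms active in phase $\ell$ have gap at most $4\varepsilon_\ell$.

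Fix $\alpha\in(0,\frac12]$, and call phase $\ell$ *early* if $\varepsilon_\ell\ge\alpha$. An early phase has $\ell(\ell+1)\le4^\ell\le\alpha^{-2}$, and hence $n_\ell\lesssim(d\varepsilon_\ell^{-2}+d^{3/2}\varepsilon_\ell^{-1})\Lambda(\alpha)$. Summing,
$$\sum_{\text{early}}n_\ell\lesssim\Big(\frac d{\alpha^2}+\frac{d^{3/2}}\alpha\Big)\Lambda(\alpha),\qquad\sum_{\text{early}}4\varepsilon_\ell n_\ell\lesssim\Big(\frac d\alpha+d^{3/2}\log\frac1\alpha\Big)\Lambda(\alpha). \tag{6}$$
These sums bound the length and the regret of the early phases. Afterwards, every active arm has gap below $4\alpha$.

**PAC, BAI and gap-dependent regret.** Taking $\alpha=\varepsilon/4$ proves the PAC claim. With $\alpha=\Delta_\star/4$, only $a^\star$ remains after the early phases, which proves the other two claims.

**Regret.** Put $\Lambda_T=\log(dKT/\delta)$ and $\alpha=\sqrt{d\Lambda_T/T}$. If $\alpha>\frac12$, then $\mathrm{Reg}(T)\le2T\le4\sqrt{dT\Lambda_T}$. Otherwise, $1/\alpha\le\sqrt{T/d}$ and $\Lambda(\alpha)\le\Lambda_T$. The rounds after the early phases cost at most $4\alpha T$, so (6) gives
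$$\mathrm{Reg}(T)\lesssim\sqrt{dT\Lambda_T}+d^{3/2}\Lambda_T\log(T/d).$$
Finally, $\Lambda_T\le2\log(KT/\delta)$ because $T\ge d$. ∎

**Remark (Removing the $d^{3/2}$ terms).** If the estimator may be changed, Lemma 5 is the only lemma needed. The learner knows $\Sigma$, so it can use $\check\theta_t=\frac1t\Sigma^+\sum_sX_sr_s$. This is a centered form of the importance-weighted estimator for linear bandits (Dani et al., 2007; Camilleri et al., 2021). For $z\in\mathcal Z$ and $w=\Sigma^+z$,
$$t\,z^\top(\check\theta_t-\theta^\star)=\sum_s(w^\top X_s)\xi_s+\sum_sw^\top(X_sX_s^\top-\Sigma)\theta^\star .$$
We have $\mathbb E(w^\top X)^2\le L$, $|w^\top X|\le\sqrt{LM}$ and $|X^\top\theta^\star|\le2$. Apply Lemma 5 to each sum with $\gamma=\log(N/\delta)$. With probability at least $1-\delta$, the error is then $\lesssim\sqrt{L\gamma/t}+\sqrt{LM}\,\gamma/t$ for all $z\in\mathcal Z$.

Under DEO we have $L,M\lesssim d$, so phases of length $\lceil Cd\varepsilon_\ell^{-2}\log(K/\delta_\ell)\rceil$ suffice for a large absolute constant $C$. For this variant, the argument above proves Theorem 4 with every $d^{3/2}$ term deleted.
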